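# Excitable networks in which transmission delays alone select an arbitrary weak-stimulus response

Claude

*Autonomous unpublished manuscript*

## Abstract

Larremore, Shew, Ott and Restrepo predicted the steady-state response of an excitable network from its adjacency matrix and refractory periods, and concluded that delays do not affect it. We determine how accurate any such prediction can be, in the worst case, for weak stimuli. We consider directed, locally tree-like networks with weak links, weighted degrees near a fixed $d>1$, a prescribed largest eigenvalue $\lambda\le d$, and all other eigenvalues near zero. Nodes have $m+1$ states, and $q>0$ solves $q=1-e^{-dq}$. Take any compact family of continuous curves that start at zero and stay in $[0,q/(m+1)]$. We construct one such network on which delays of zero or one time step make the exact response approximate any member of the family, on an interval of weak stimuli. The ceiling $q/(m+1)$ is sharp. On this class, therefore, no formula that ignores delays has a smaller limiting worst-case error than a constant guess. One inequality survives: without directed cycles of length at most $m$, the exact response is at most $(2m+1)/(m+1)$ times the mean-field response, and this factor is optimal.

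**The response of an excitable network is usually pictured as an increasing, saturating curve whose shape is set by the largest eigenvalue of the adjacency matrix, with delays affecting only transients. This picture describes simulations of random networks very well. We show that the structural assumptions used to justify it do not imply it. In specially built networks that satisfy those assumptions, delaying a small fraction of the links by one time step can make the response rise, fall or oscillate as a weak stimulus grows. There is no inhibition and no firing threshold: refractoriness supplies all the necessary nonlinearity.**

## I. INTRODUCTION

Networks of excitable elements serve as models of sensory tissue and of epidemics. In the model of Kinouchi and Copelli [1], every node receives a random stimulus of strength $\eta$, and the response $F(\eta)$ is the mean fraction of excited nodes. The dynamic range measures the interval of stimuli over which $F$ changes appreciably.

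Larremore, Shew and Restrepo [2] related this response to the largest eigenvalue $\lambda$ of the adjacency matrix. With Ott [3], they added transmission delays and heterogeneous refractory periods, and derived a nonperturbative approximation to the whole curve. Their derivation assumes a purely directed network with few short loops, many weak links into each node, and a dominant eigenvalue. Delays drop out of the resulting steady-state equation.

One might hope to improve this theory by keeping more eigenvectors or more local structure. We show that, under these assumptions alone, no such refinement can succeed in the worst case. Even knowledge of the entire adjacency matrix can leave the weak-stimulus response undetermined, apart from a ceiling fixed by the degree. We also find the sharp one-sided inequality that does hold between the exact and mean-field responses when short directed cycles are absent. All results concern the stochastic process itself.

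Section II reviews the mean-field theory. Section III defines the process and states the results. Section IV proves the upper bounds and solves the design problem for idealized circuits. Section V gives the consequences for prediction and dynamic range. Section VI converts the circuits into networks, and Sec. VII discusses the scope of the results.

## II. BACKGROUND

Let $A_{ij}$ be the probability that an excited node $j$ excites a resting node $i$. Let $m_i$ be the number of non-resting states of node $i$, and put $h=-\ln(1-\eta)$. If the neighbors of each node are treated as independent, the steady-state firing probabilities satisfy

$$p_i^*=G_i\Big(h+\sum_j\alpha_{ij}p_j^*\Big),\qquad G_i(z)=\frac{1-e^{-z}}{1+m_i(1-e^{-z})}.\tag{1}$$

With $\alpha_{ij}=A_{ij}$ this is Eq. (11) of Ref. [3], whose nonperturbative approximation follows by projecting on the leading eigenvector. We take $\alpha_{ij}=-\ln(1-A_{ij})$, which is the same to first order for weak links, and call $p^*$ the mean-field response. We write $G$ for $G_i$ when $m_i=m$. Each $G_i$ is increasing and concave, so $p^*$ is increasing and concave in $h$.

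Zhang and Pei [4] refined the theory by message passing, replacing $A$ with a weighted non-backtracking matrix. Without bidirectional links that matrix has the same nonzero eigenvalues as $A$, so our examples apply to their criterion too.

Several departures from the simplest picture are known. Single-site mean-field theory is inaccurate on lattices and dendritic trees [5,6]. Long refractory periods produce collective oscillations [7]. Simulations of a related model indicate that delays damp oscillations and change avalanche exponents [8]. A finite observation time moves the optimal sensitivity below $\lambda=1$ [9]. We know of no earlier characterization of the response curves that the exact model can produce.

## III. MODEL AND MAIN RESULTS

### A. Description of the model

There are $N$ nodes, weights $0\le A_{ij}<1$, integer delays $\tau_{ij}\ge0$, and integers $m_i\ge1$. The model of Ref. [3] can be phrased as follows.

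- At each time, each node receives an *arrival* from the stimulus with probability $\eta$.
- If $j$ fires at time $t$, then $i$ receives an arrival at time $t+1+\tau_{ij}$ with probability $A_{ij}$.
- All these trials are independent.
- Node $i$ fires at time $t$ if it has an arrival at $t$ and did not fire at any of the times $t-m_i,\dots,t-1$.

For $0\le\eta<1$, the recent history is a finite Markov chain in which the resting state can be reached from every state. Its stationary law is therefore unique, and hence jointly continuous in $(A,\eta)$. Let $p_i$ be the stationary firing probability. The degrees and the two responses used in Ref. [3] are

$$d_i^{in}=\sum_jA_{ij},\qquad d_j^{out}=\sum_iA_{ij},\qquad F=\frac1N\sum_ip_i,\qquad \hat F=\frac{\sum_jd_j^{out}p_j}{\sum_jd_j^{out}}.$$

Both responses vanish at $\eta=0$.

Throughout, $b=m+1$. For a node with $m_i=m$ and arrival set $U\subset\mathbb Z$, let $\Phi(U)$ be its firing set. All our arrival sets have gaps of length at least $m$ arbitrarily far to the left. Then $\Phi(U)$ is the unique subset of $U$ whose points are at least $b$ apart and which meets $[t-m,t]$ for every $t\in U$.

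### B. Main results

Fix $m\ge1$, $d>1$ and $0<\lambda\le d$. For $0<\varepsilon<1/2$, let $\mathcal N(\varepsilon)$ be the set of matrices with the following properties.

- **(N1)** $A$ is irreducible and its entries are at most $\varepsilon$. Every node has at least $1/\varepsilon$ incoming links, and every directed cycle has more than $1/\varepsilon$ links.
- **(N2)** All in- and out-degrees are at most $d+\varepsilon$. For all but $\varepsilon N$ nodes, both degrees are at least $d-\varepsilon$ and the ball of radius $1/\varepsilon$, with directions ignored, is a tree.
- **(N3)** $\lambda$ is a simple eigenvalue, and all other eigenvalues have modulus at most $\varepsilon\lambda$.

Let $q$ be the positive root of $q=1-e^{-dq}$. Concavity gives $d(1-q)<1$. Call a curve $f$ *admissible* if it is a continuous map $[0,1]\to[0,q/b]$ with $f(0)=0$.

**Theorem 1.** *Let $\mathcal F$ be a set of admissible curves that is compact in the uniform norm, and let $0<\varepsilon<1/2$. There are $\eta_0\in(0,\varepsilon)$ and arbitrarily large $A\in\mathcal N(\varepsilon)$ such that, for every $f\in\mathcal F$, the bounds*

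$$|F(x\eta_0)-f(x)|\le\varepsilon,\qquad|\hat F(x\eta_0)-f(x)|\le\varepsilon\qquad(0\le x\le1)$$

*can be achieved in each of two ways:*

*(i) with all $m_i=m$, unit delays on at most a fraction $\varepsilon$ of the links, and no other delays;*

*(ii) with no delays, $m_i=m+1$ on at most $\varepsilon N$ nodes, and $m_i=m$ elsewhere.*

The matrix $A$ does not depend on $f$, and the critical value $\lambda=1$ is allowed.

**Theorem 2.** *Consider any network without directed cycles of $m$ or fewer links, with arbitrary delays and $0<\eta<1$.*

*(i) If $m_i\ge m$ and $\sum_j\alpha_{ij}\le D$ for all $i$, then each $bp_i$ is at most the positive root $y$ of $y=1-e^{-bh-Dy}$.*

*(ii) If $m_i\le m$ for all $i$, then*

$$p_i\le\frac{2m+1}{m+1}\,p_i^*\qquad\text{for all }i.\tag{2}$$

*The constant cannot be lowered, even for the node average on networks with $\lambda=1$ and all $m_i=m$.*

For $m\le2$, every purely directed network satisfies the condition on cycles.

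For $A\in\mathcal N(\varepsilon)$ with $\varepsilon\le1/m$, part (i) applies with $D=(d+\varepsilon)/(1-\varepsilon)$. It gives

$$0\le F(\eta),\ \hat F(\eta)\le q/b+o(1)\qquad(\eta\le\varepsilon,\ \varepsilon\to0).\tag{3}$$

Thus the uniform limits of rescaled weak-stimulus responses on $\mathcal N(\varepsilon)$, as $\varepsilon\to0$, are exactly the admissible curves.

## IV. ANALYSIS

We first prove Theorem 2, using Theorem 1 only for sharpness. We then show that idealized circuits with strong links can approximate any rate function.

### A. Upper bounds on the steady-state response

Fix a node $i$ and a window of $w\le\min(m_i,m)+1$ consecutive times. The node fires at most once in the window, so $wp_i$ is at most the probability of an arrival there.

Consider the trials that deliver arrivals to $i$ during the window. They cannot influence the firings that feed $i$ during the same window, because that would require a directed cycle of at most $m$ links. Condition on those firings, and let $X_j$ count the ones belonging to node $j$. The probability of no arrival is then $\exp(-wh-\sum_j\alpha_{ij}X_j)$. Since $E[X_j]=wp_j$, Jensen's inequality gives

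$$wp_i\le1-e^{-wz_i},\qquad z_i=h+\sum_j\alpha_{ij}p_j.\tag{4}$$

Taking $w=b$ at a node with maximal $p_i$ proves part (i).

For part (ii), put $\nu=2m_i+1$. Since $y\coth y$ increases for $y>0$,

$$\frac1{G_i(z)}=\frac\nu2+\frac12\coth\frac z2\ \le\ \frac\nu2+\frac\nu2\coth\frac{\nu z}2=\frac{\nu}{1-e^{-\nu z}}.$$

Let $C_i=\nu/(m_i+1)$ and $C=(2m+1)/b$, so that $1<C_i\le C$. Equation (4) with $w=m_i+1$, followed by concavity of $G_i$, gives

$$p_i\le C_i\,\frac{1-e^{-\nu z_i/C_i}}{\nu}\le C_iG_i(z_i/C_i)\le C\,G_i(z_i/C).$$

Hence $p_i/C\le G_i(h+\sum_j\alpha_{ij}p_j/C)$. Iterating the right side of Eq. (1) from $p/C$ produces an increasing sequence, which converges to a solution.

That solution is unique. Solutions are positive, and if two of them had $\theta=\min_ip_i'/p_i''<1$, then for every $i$

$$p_i'\ge G_i\big(h+\theta(\alpha p'')_i\big)>\theta\, G_i\big(h+(\alpha p'')_i\big)=\theta p_i'',$$

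a contradiction. This proves Eq. (2).

For sharpness, apply Theorem 1(i) with $\lambda=1$ and $f(x)=xq/b$, and let $\varepsilon\to0$. Then $F(\eta_0)\to q/b$. On the other hand, $P=\max_ip_i^*$ satisfies $P\le G(h+DP)$ with $h\to0$ and $D\to d$. So $\limsup P$ is at most the positive root $y_d$ of $y=G(dy)$. Now $G(z)=z-(m+\frac12)z^2+O(z^3)$, and as $d\downarrow1$,

$$q\sim2(d-1),\qquad y_d\sim\frac{d-1}{m+1/2},\qquad\frac{q/b}{y_d}\to\frac{2m+1}{m+1}.\qquad\blacksquare$$

### B. Circuits

A *circuit* is a finite acyclic directed graph of *units*, one of which is the output. Units obey the firing rule above with parameter $m$. We call their integer times *slots*.

Each link $e$ has a probability $w_e\in(0,1]$ and an integer lag $s_e$, possibly negative. A firing of its tail at slot $t$ causes an arrival at its head at slot $t+s_e$ with probability $w_e$. Parallel links with different lags are allowed.

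A unit is *driven with intensity $z$* if it receives external arrivals independently in each slot with probability $1-e^{-z}$. Unit $v$ of a circuit is driven with intensity $c_vx$, where $c_v\ge0$ and $x\in[0,1]$. An isolated unit driven with intensity $z$ fires at rate $G(z)$.

A *switch* consists of two links $u\to v$ of probability one, with lags $0$ and $m+1$. When it is open, an isolated firing of $u$ makes $v$ fire twice. It is *closed* either by raising the first lag to $1$ or by raising the parameter of $v$ to $m+1$. In both cases $v$ then fires once.

Each switch has a label in $\{1,\dots,J\}$. *Program $j$* closes all switches whose label is not $j$. The output rate $\rho$ is thus a function on

$$\Omega=[0,1]\times\{1,\dots,J\}\times\{\text{two ways of closing}\}.$$

*Gaps.* Let $S$ bound the sum of $|s_e|$ along any path, in any program, and put $\Gamma=2S+m+1$. The activity descending from an external arrival stays within $S$ slots of it. Hence $\Gamma$ consecutive slots without external arrivals split the process into two noninteracting parts.

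For bounded intensities, disjoint intervals of length $\Gamma$ are such gaps independently, with probability bounded below. This defines the stationary process. It also shows that erasing the external arrivals outside $[-T,T]$ changes the firing probability at slot $0$ by an amount tending uniformly to zero as $T\to\infty$. In particular, rates are continuous in the intensities and the link probabilities.

Let $\mathcal C$ be the uniform closure of the functions $c\rho$ on $\Omega$, where $c\ge0$ and $\rho$ is the rate of a circuit.

**Lemma 1.** *Replace the intensities of a circuit by sums of functions in $\mathcal C$. The resulting output rate is a uniform limit of rates of circuits.*

*Proof.* By continuity, we may assume that each summand has the form $c\rho$. Replace it by $r$ independent copies of the circuit with rate $\rho$, each joined to the driven unit by a link of probability $c/r$. These copies deliver nothing during a finite set $I$ of slots with probability

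$$\big(1-c\rho|I|/r+O(r^{-2})\big)^r\to e^{-c\rho|I|},$$

uniformly on $\Omega$. By inclusion–exclusion, the arrivals in any finite window converge in law to the required independent arrivals. A long window contains a gap on each side of slot $0$ with probability close to one, so the output rates converge too. $\blacksquare$

Drive a single unit with intensity $\sigma x$, or with $\sigma(H+K)$ where $H,K\in\mathcal C$. Dividing its rate by $\sigma$ and letting $\sigma\to0$ shows that $x\in\mathcal C$ and $H+K\in\mathcal C$.

Let $\chi_j$ be the indicator of program $j$. A switch labeled $j$ whose first unit is driven with intensity $\sigma H$ has output rate $\sigma H(1+\chi_j)+O(\sigma^2)$. So $\mathcal C$ is closed under multiplication by $(1+\chi_j)/2$. Iterating gives

$$H\in\mathcal C\ \Longrightarrow\ H\chi_j\in\mathcal C.\tag{5}$$

### C. Increasing and decreasing gains

Adding arrivals to a unit never lowers its own firing rate. To lower a rate downstream, we use a few control spikes to move many signal spikes until they coincide with copies of themselves.

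**Lemma 2.** *If $H,K\in\mathcal C$, then $He^{K}\in\mathcal C$ and $He^{-K}\in\mathcal C$.*

*Proof.* Take units $u_0,\dots,u_W$, a control unit and an output. Fix $s\in\{0,1\}$ and insert these links, all of probability one:

- $u_{\ell-1}\to u_\ell$ with lag $0$, and control $\to u_\ell$ with lag $-\ell$, for $1\le\ell\le W$;
- $u_W\to$ output with lag $0$, and $u_0\to$ output with lag $sb$.

Drive $u_0$ with intensity $\sigma H$ and the control with intensity $K/W$, where $W=\lceil\sigma^{-3/2}\rceil$. Call their external arrivals *signals* and *controls*. If $Z_\ell$ and $V$ are the firing sets of $u_\ell$ and of the control unit, then

$$Z_\ell=\Phi\big(Z_{\ell-1}\cup(V-\ell)\big).$$

We claim that as $\sigma\to0$, uniformly on $\Omega$, the output rate satisfies

$$\rho/\sigma\to H\,\big(2-\Pr[\mathrm{Poisson}(K)=s]\big).\tag{6}$$

*Step 1: spikes are conserved.* Let $\ell\ge1$ and list $Z_\ell$ as $\dots<y_{k-1}<y_k<\cdots$. Working rightward from a gap, define

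$$y_k'=\begin{cases}y_k-1&\text{if }y_k\in V-\ell\text{ and }y_k-1-y_{k-1}'\ge b,\\ y_k&\text{otherwise.}\end{cases}$$

The points $y_k'$ are arrivals at $u_{\ell+1}$ and are at least $b$ apart. We check that they meet $[t-m,t]$ for every arrival $t$ at $u_{\ell+1}$.

This is clear for $t=y_k$. If $t=c-1$ with $c\in V-\ell$, some $y_k$ lies in $[c-m,c]$. Then $y_k'\in[t-m,t]$, unless $y_k'=y_k=c$. In that case the move was refused, so $y_{k-1}'\in[t-m,t]$.

The characterization of $\Phi$ now gives $Z_{\ell+1}=\{y_k'\}$. Therefore $Z_W$ has the same density as $Z_1$, which is at most $\sigma H+K/W$.

*Step 2: one collision.* An isolated control at $c$ creates a *marker* at $c-\ell$ in $Z_\ell$. The marker moves left because each new arrival blocks the previous one.

Suppose that it approaches a stationary spike at $y$ and reaches $y+b$. The next control arrivals, at $y+m,\dots,y+1$, are blocked by $y$. The following one coincides with $y$. The one at $y-1$ fires and blocks $y$, and the marker resumes its motion. The spike at $y+b$ survives throughout. So a collision moves the stationary spike from $y$ to $y+b$.

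*Step 3: counting.* Call $y$ a *cut* if there is no signal in $[y-2b,y+2b]$ and no control in $[y-2b,y+W+2b]$. The two sides of a cut do not interact. Slots spaced $2W$ apart are cuts independently, with probability bounded below.

Fix a large $M$ and put $B=\sigma^{-1/8}$. Call a signal at $t$ *good* if the following hold within $[t-MW,t+MW]$:

- there is a cut on each side of $[t-2W,t+2W]$;
- there are at most $B/(10b)$ controls;
- all signals and controls are more than $B$ apart;
- no signal is within $B$ of $c-W$ for any control $c$.

Given a signal at $t$, the first condition fails with probability at most $\delta_M$, where $\delta_M\to0$ as $M\to\infty$. The expected number of controls is $O(M)$, so the second fails with probability $o(1)$. The last two fail with probability $O(MB(W\sigma^2+\sigma+1/W))=o(1)$.

Between the cuts of a good signal, no stationary spike is displaced by more than $B/10$. All collisions there are consequently isolated and complete. The good signal ends at $t+b\nu$ in $Z_W$, where $\nu$ is the number of controls in $(t,t+W)$. This number is asymptotically Poisson with mean $K$.

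The signal gives the output two arrivals, at $t+b\nu$ and $t+sb$, far from all others. They cause one firing if $\nu=s$ and two otherwise. By Step 1, the points of $Z_0$ and $Z_W$ that do not come from good signals have total density at most

$$2\sigma H(\delta_M+o(1))+K/W.$$

Since $1/W=o(\sigma)$, letting $\sigma\to0$ and then $M\to\infty$ proves Eq. (6).

By Lemma 1, $\mathcal C$ contains $H(2-e^{-K})$ and $H(1-\frac12Ke^{-K})$. Apply the first operation $r$ times with $K/r$, or the second $r$ times with $2K/r$. Letting $r\to\infty$ gives $He^{K}$ and $He^{-K}$. $\blacksquare$

**Proposition 3.** *Let $f_1,\dots,f_J$ be admissible and $\delta>0$. There is a circuit with $|q\rho-f_j(x)|\le\delta$ in program $j$, for all $j$, all $x\in[0,1]$ and both ways of closing.*

*Proof.* Lemma 2 gives $xe^{kx}\in\mathcal C$ for $k=0,1,2,\dots$. By the Weierstrass theorem, the span of these functions is dense among the continuous functions of $x$ that vanish at $0$. Each element of the span is a difference of two elements of $\mathcal C$. Applying Lemma 2 twice and rescaling shows that $xe^{\varphi(x)}\in\mathcal C$ for every continuous $\varphi$.

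Any continuous $H(x)\ge0$ with $H(0)=0$ is the uniform limit of $x(H+\theta)/(x+\theta)$ as $\theta\downarrow0$, so it belongs to $\mathcal C$. The function $G$ maps $[0,\infty)$ homeomorphically onto $[0,1/b)$. By Eq. (5), for $0<\theta<1$,

$$\sum_j\chi_j\,G^{-1}\big((1-\theta)f_j/q\big)\in\mathcal C.$$

Drive one unit with this intensity, take $\theta$ small, and apply Lemma 1. $\blacksquare$

### D. Relation to previous results

For Markovian SIS epidemics, nonnegative correlations make mean-field theory an upper bound [10]. Theorem 2 shows that this fails here, and gives the optimal correction.

Maass [11] proved universal approximation for spiking neurons that sum their inputs, have thresholds, and encode numbers in spike times. Here one arrival suffices to fire a node, and the input and output are stationary rates.

Three ingredients have close precedents. The shift in Lemma 2 resembles the phase shifts of soliton automata, which have been used for computation [12,13]. The blocks of Sec. VI are synfire chains [14], analyzed by the branching-then-deterministic method used for Reed–Frost epidemics [15]. Finally, it is well known that eigenvalues can miss feedforward amplification [16].

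## V. DYNAMIC RANGE AND PREDICTION

In this section all $m_i=m$. Both corollaries also hold with $\hat F$ in place of $F$.

**Corollary 4.** *Let $P(A,\eta)$ range over all functions of the adjacency matrix and the stimulus. Then*

$$\lim_{\varepsilon\to0}\ \inf_P\ \sup_{A\in\mathcal N(\varepsilon),\ \tau,\ \eta\le\varepsilon}|F(\eta)-P(A,\eta)|=\frac{q}{2(m+1)}.$$

*The constant $P=q/(2b)$ attains this limit.*

*Proof.* Apply Theorem 1 to the curves $0$ and $xq/b$. On the resulting matrix, two delay assignments give responses at $\eta_0$ that differ by at least $q/b-2\varepsilon$. This proves the lower bound. Equation (3) gives the upper bound. $\blacksquare$

Next fix thresholds $0<F_{low}<F_{high}<q/b$. Let $\eta_{low}$ and $\eta_{high}$ be the smallest stimuli at which they are reached, and define the dynamic range by

$$\Delta=10\log_{10}(\eta_{high}/\eta_{low}).$$

The customary thresholds, 10% and 90% of the saturation value $1/b$, are covered when $q>0.9$. This holds for $d\ge2.6$.

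**Corollary 5.** *For all $0<\delta<1$ and $0<\varepsilon<1/2$, there is a single $A\in\mathcal N(\varepsilon)$ on which delays in $\{0,1\}$ bring $\Delta$ within $\delta$ of any prescribed value in $[\delta,1/\delta]$.*

*Proof.* Choose a finite $\delta/2$-net of this interval. For each $\Delta_0$ in the net, take the piecewise linear curve through

$$(0,0),\qquad(\tfrac12 10^{-\Delta_0/10},F_{low}),\qquad(\tfrac12,F_{high}),\qquad(1,q/b).$$

These curves increase strictly, so close uniform approximations have nearly the same first crossings. Apply Theorem 1 with a sufficiently small $\varepsilon'\le\varepsilon$, noting that $\mathcal N(\varepsilon')\subset\mathcal N(\varepsilon)$. $\blacksquare$

Within this class, $\lambda=1$ is therefore neither necessary nor sufficient for a large dynamic range.

## VI. CONSTRUCTION OF NETWORKS

We now prove Theorem 1. Choose a finite $\varepsilon/4$-net $f_1,\dots,f_J$ of $\mathcal F$ and put $\delta=\varepsilon/100$. Take the circuit given by Proposition 3.

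### A. Replacing units by blocks

A *relay* is an undriven unit fed by one link of probability one and lag zero. It repeats its input exactly. Append a relay as the new output. Insert further relays so that units have integer ranks and every link raises the rank by one. Then lower all probabilities equal to one slightly, changing $\rho$ by at most $\delta$.

Let $\zeta\le1$ be small and $R$ large. Replace the drive of each unit $v$ by $\lfloor2c_v/\zeta\rfloor$ *source* units, one rank below $v$, each joined to $v$ with probability $1/2$ and lag zero. Replace the output by $R$ copies, called *readers*.

Let $n$ be large and put $L=\lceil\ln^2n\rceil$. Replace every unit by a *block* with layers $0,\dots,L$ of $n$ nodes each. Draw links independently as follows, all with weight $a=d/L$.

- Within a block, join each node to each node of the next layer with probability $L/n$.
- For a circuit link $e:u\to v$, join each node in layer $L-S+s_e$ of block $u$ to each node in layer $0$ of block $v$ with probability $\beta_e/(an^2)$. Here $\beta_e$ is defined by $w_e=1-e^{-\beta_eq^2}$, and $s_e$ is the lag with all switches open.

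In layer $\ell$ of a block of rank $r$, *slot $t$* means time $t+\ell+r(L-S+1)$. With zero delays, links inside blocks preserve slots, and the links representing $e$ add $s_e$ to the slot. To close a switch, either give unit delay to the links representing its first link, or set $m_i=m+1$ in its second block.

Every node is stimulated with probability $\eta=x\eta_0$, where

$$\eta_0=\frac{\zeta}{qn(L+1)}.$$

Below, "with high probability" and $o(1)$ refer to $n\to\infty$ with all other parameters fixed. Probabilities include the random choice of links unless we condition on $A$.

### B. A block acts as one unit

Let $Y_t(\ell)$ be the number of nodes in layer $\ell$ of a block that fire at slot $t$.

**Lemma 6.** *Fix a finite interval $I$ and integers $k_t\ge0$ for $t\in I$. Suppose that $k_t$ nodes of layer $0$ fire at slot $t$, that all these nodes are distinct, and that the block has no other input. Let $U$ contain each $t\in I$ independently with probability $1-(1-q)^{k_t}$. There are random sets $P_n$, converging in law to $\Phi(U)$, such that with high probability*

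$$Y_t(\ell)=(q+o(1))n\quad(t\in P_n),\qquad Y_t(\ell)=0\quad(t\notin P_n),$$

*uniformly for $\ln^{3/2}n\le\ell\le L$.*

We call the activity at a slot of $P_n$ a *pulse*. The lemma holds for every $m$, so it also covers blocks with parameter $m+1$.

*Proof.* Reveal links and transmissions one layer at a time. Given layer $\ell$, the nodes of layer $\ell+1$ have independent, identically distributed arrival sets. Let $I'\subset I$, and suppose that node $j$ of layer $\ell$ fires $n_j$ times during $I'$. The probability of no arrival during $I'$ is

$$\prod_j\Big[1-\frac Ln\big(1-(1-a)^{n_j}\big)\Big]=\exp\Big(-d\sum_{t\in I'}y_t\Big)+O(1/L),\tag{7}$$

where $y_t=Y_t(\ell)/n$. If $I'$ lies within $b$ consecutive slots, then $n_j\le1$ and the product equals $(1-d/n)^{\sum_{t\in I'}Y_t(\ell)}$. Arrivals within such a window are thus exactly independent.

*Step 1: branching.* Over any fixed number of layers, the counts converge in law to independent Galton–Watson processes with Poisson$(d)$ offspring, started from $k_t$ individuals. Each initial individual has surviving descendants with probability $q$. For such a process, the size of generation $\ell$ divided by $d^\ell$ converges almost surely to a finite limit, which is positive on survival [17].

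Choose $c$ small and then $\ell_0$ large. Outside an event of arbitrarily small probability, we can couple so that

$$Y_t(\ell_0)d^{-\ell_0}\in[c,1/c]\quad(t\in U),\qquad Y_t(\ell_0)=0\quad(t\notin U).$$

An empty slot stays empty.

*Step 2: growth.* A node fires at $t$ whenever it has an arrival at $t$ and none in the preceding $m$ slots. Hence, given layer $\ell$, the count $Y_t(\ell+1)$ is binomial with mean

$$dY_t(\ell)\Big(1-O\big(\textstyle\sum_{t'}Y_{t'}(\ell)/n\big)\Big),$$

and this mean is at most $dY_t(\ell)$. By Chebyshev's inequality, a deviation larger than $Y_t(\ell)^{2/3}$ has probability at most $dY_t(\ell)^{-1/3}$.

Put $\ell_1=\lfloor\log_d(\theta n)\rfloor$. Suppose that $Y_t(\ell)d^{-\ell}\in[c/2,2/c]$ for all $t\in U$. Then one step changes these ratios by factors $1+O(d^\ell/n+d^{-\ell/3})$, except with probability $O(d^{-\ell/3})$. Between $\ell_0$ and $\ell_1$, the relative errors sum to $O(\theta+d^{-\ell_0/3})$ and the failure probabilities sum to $O(d^{-\ell_0/3})$.

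For small $\theta$ and large $\ell_0$, the bounds therefore persist by induction. At layer $\ell_1$, all $y_t$ with $t\in U$ exceed a positive constant.

*Step 3: saturation.* By Eq. (7), inclusion–exclusion and Hoeffding's inequality, with high probability $y(\ell+1)=\Psi(y(\ell))+o(1)$ uniformly over all layers. Here $\Psi$ is defined from left to right by

$$\Psi_t(y)=\Big(1-\sum_{k=1}^m\Psi_{t-k}(y)\Big)\big(1-e^{-dy_t}\big).\tag{8}$$

The first factor is at least $e^{-dm}$, a lower bound for the probability of no arrival in the preceding $m$ slots. So $\Psi$ preserves supports.

For $y$ with support $U$, the iterates converge to $q\mathbf 1_{\Phi(U)}$. We prove this by induction on $t\in U$. If $t\in\Phi(U)$, the first factor in Eq. (8) tends to $1$, and comparison with the maps having a constant first factor gives $y_t\to q$. Otherwise the first factor tends to $1-q$, and $y_t\to0$ because $d(1-q)<1$.

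At the limit, the Jacobian in the coordinates $U$ is triangular, with every diagonal entry equal to $d(1-q)$. Thus $\Psi$ is a local contraction in a suitable norm. By compactness, all starting points supplied by Step 2 enter its domain of contraction within a bounded number of steps. Errors of size $o(1)$ do not accumulate there. Hence $y(\ell)=q\mathbf 1_{\Phi(U)}+o(1)$ for all $\ell\ge\ell_1+\ln n$.

*Step 4: extinction.* Treat the slots $t\in U\setminus\Phi(U)$ in increasing order. Let $t'$ be the point of $\Phi(U)$ in $[t-m,t-1]$. Once the earlier slots outside $\Phi(U)$ are empty, every arrival at $t'$ causes a firing. A node can then fire at $t$ only if it has an arrival at $t$ and none at $t'$. Exact independence within the window gives

$$E[Y_t(\ell+1)\mid\text{past}]\le dY_t(\ell)(1-d/n)^{Y_{t'}(\ell)}.$$

As long as the estimate of Step 3 holds, the multiplier is $d(1-q)+o(1)<1$. By Markov's inequality, slot $t$ empties within $O(\ln n)$ further layers with high probability. There are boundedly many slots, so all have been treated before layer $\ln^{3/2}n$.

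Take $P_n=\{t:Y_t(L)>0\}$. The exceptional probabilities in Steps 1 and 2 were arbitrarily small, which proves the lemma. $\blacksquare$

Now consider the links representing $e$. A pulse sends through them an asymptotically Poisson number of arrivals, with mean $\beta_eq$. Over finitely many slots, the expected number of these links that transmit twice is $O(La^2)=o(1)$. With high probability, the arrivals also reach distinct nodes. The Poisson limits for different slots and different circuit links are therefore independent.

By Poisson thinning and Lemma 6, a pulse at slot $t$ contributes $t+s_e$ to the next block's set $U$ with probability $1-e^{-\beta_eq^2}=w_e$. That block then applies $\Phi$. Induction on the rank shows that, over any fixed finite set of slots, pulses follow the law of the circuit as $n\to\infty$.

### C. The steady-state response

Fix one reader, and let $X_t$ be the fraction of its nodes that fire at slot $t$. Then $Q=E[X_0\mid A]$ is the mean of $p_i$ over that reader. The other readers cannot affect it, so we ignore them for now.

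Each block receives on average $\zeta x/q$ stimuli per slot. The total is at most a constant $c_*$, independent of $n$, $\zeta$ and $R$. The gap argument of Sec. IV B therefore applies to every realization of the network.

It gives a $T$, also independent of $n$, $\zeta$ and $R$, such that erasing external arrivals outside $[-T,T]$ changes $Q$ and $\rho$ by at most $\delta$ each. Denote the truncated quantities by $Q^T$ and $\rho^T$. Coupling the stimuli for two values of $x$ shows that both are Lipschitz in $x$, with a constant that depends only on $T$ and the circuit.

To pass from random links to one fixed network, we compute a second moment. Fix a point of $\Omega$, put $t_1=2T+\Gamma+1$, and allow stimuli in the two windows $[-T,T]$ and $t_1+[-T,T]$. The constants below may depend on $T$ and the circuit.

Except with probability $O(\zeta)$, only source blocks are stimulated, each at most once. With high probability, each such stimulus falls at least $\ln^{3/2}n+S$ layers before the end of its block. By Lemma 6, it then becomes a pulse with probability $q+o(1)$.

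A source thus emits a pulse at a given slot with probability $\zeta x+O(\zeta^2)+o(1)$. Summing over sources, the circuit arrivals delivered to $v$ are within $O(\zeta)+o(1)$ in total variation of a drive of intensity $c_vx$.

By Sec. VI B, we can now couple $(X_0,X_{t_1})$ to $q$ times the two output indicators of the circuit, with mean error $O(\zeta)+o(1)$. The windows do not interact in either system. So the circuit indicators are independent, and $E[X_0X_{t_1}\mid A]=(Q^T)^2$. Comparing first and second moments gives

$$E\big[(Q^T-q\rho^T)^2\big]=O(\zeta)+o(1).$$

Apply this on a sufficiently fine finite grid in $\Omega$ and use the Lipschitz bounds. For small $\zeta$ and all large $n$,

$$E\sup_\Omega|Q-q\rho|\le3\delta.$$

Choose $R$ so that readers make up a fraction at least $1-\delta$ of the blocks. Then $E\sup_\Omega|F-q\rho|\le4\delta$. Hence, with probability at least $1/2$,

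$$|F(x\eta_0)-f_j(x)|\le10\delta\quad\text{in program }j,\tag{9}$$

simultaneously for all $j$, all $x$ and both ways of closing.

The following structural properties hold with high probability.

- Each node has $(1+o(1))L$ links to each adjacent layer of its block. This follows from Chernoff's bound, since $L/\ln n\to\infty$.
- There are $O(L)$ links between blocks, and no node meets two of them.
- All but a fraction $o(1)$ of the balls of radius $1/\varepsilon$ are trees. Indeed, the expected number of cycles in a given ball is $L^{O(1)}/n$.

Fix a realization with these properties that satisfies Eq. (9). All its degrees are at most $d+o(1)$, and all but a fraction $o(1)$ equal $d+o(1)$. Therefore $\hat F=F+o(1)$ uniformly. The switches involve only $O(L)$ links and no readers, which gives the fractions stated in Theorem 1. Taking disjoint copies makes $N$ arbitrarily large without changing $\eta_0$ or the responses.

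### D. Connectivity and spectrum

The network built so far is acyclic, so its matrix is nilpotent. We add a core whose size does not depend on $n$.

Let $g=\lceil1/\varepsilon\rceil$ and let $\kappa$ be large. The core nodes are the words of $g$ distinct letters from an alphabet of size $\kappa$, a variant of the Kautz graph. Join $a_1\dots a_g$ to $a_2\dots a_ga'$, with weight $\lambda/(\kappa-g)$, whenever $a'\notin\{a_1,\dots,a_g\}$. All core degrees equal $\lambda$. Any $g+1$ consecutive letters along a walk are distinct, so directed cycles have more than $g$ links.

After $g$ steps, the random walk on the core is within $g^2/\kappa$ in total variation of $g$ independent uniform letters, whatever its starting point. Its $g$-step matrix therefore contracts zero-sum vectors in $\ell^1$ by a factor $2g^2/\kappa$. For large $\kappa$, the eigenvalue $\lambda$ is simple, and the others have modulus at most $\lambda(2g^2/\kappa)^{1/g}<\varepsilon\lambda/2$. Adding the core changes $F$ and $\hat F$ by $o(1)$.

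Finally, add links of weight $\xi>0$ from every core node to every node in a layer $0$, and from every node in a layer $L$ to every core node. Every block node lies on a path from layer $0$ to layer $L$, so the matrix becomes irreducible. New directed cycles have more than $L$ links. Every node now has at least $1/\varepsilon$ incoming links, and only a fraction $o(1)$ of the balls of radius $1/\varepsilon$ have changed.

With the network fixed, let $\xi\to0$. The eigenvalues converge to those at $\xi=0$. Multiply the matrix by the factor, tending to one, that restores its largest eigenvalue to exactly $\lambda$. By continuity of the stationary law, the responses converge uniformly on $[0,\eta_0]$ in each of the finitely many programs.

For small $\xi$, conditions (N1)–(N3) hold. Equation (9) and the choice of the net then give the required approximation to every $f\in\mathcal F$. This proves Theorem 1. $\blacksquare$

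## VII. DISCUSSION

We have characterized the limiting weak-stimulus responses of networks satisfying (N1)–(N3). They are the continuous nonnegative curves that start at zero and do not exceed $q/(m+1)$. On suitable networks, either delays or refractory periods alone select among any compact family of them. The condition $d>1$ is necessary, since for $d\le1$ Theorem 2(i) makes the limiting ceiling zero.

The step of the mean-field derivation that fails is the independence of neighbors. In our networks, the neighbors of a typical node share no nearby ancestor, yet they take part in the same pulses. The absence of short loops does not prevent correlations generated farther upstream, and refractoriness converts the timing of these correlations into changes of mean rate.

These are worst-case results, and they do not contradict the simulations of random networks in Ref. [3]. Our networks are very large, and we have not estimated their size. The stimulus scale $\eta_0$ is chosen by the construction and is small. Some smallness is unavoidable, because $F\ge\eta/(1+m\eta)$ when all $m_i=m$. It is not necessary that $N\eta_0$ be small, since $N$ can grow with $\eta_0$ fixed.

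In the examples, a small and weakly attached core sets the largest eigenvalue, while long feedforward chains produce the response. A spectral gap does not exclude this situation. Any theorem that justifies the eigenvalue theory must therefore use a further hypothesis. Control of singular values, or of how evenly the leading eigenvectors are spread, are natural candidates.
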